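# Saturation of Linear Programming Deflation Under I.I.D. Rayleigh Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflation algorithms for joint power and admission control start from all $K$ candidate links and remove one at a time. We ask how much they gain from a larger pool of candidates. We answer this for networks with independent and identically distributed (i.i.d.) Rayleigh cross gains, in which all other parameters are common to the links. Let $n_0$ be the nominal capacity, roughly the number of links supportable when every cross gain equals its mean. Any removal rule guided only by the total interference that each link causes and receives leaves at most $2n_0+O(1)$ links on average, whatever $K$ is, although the optimum is unbounded in $K$.

We then let $n_0\to\infty$ at a fixed power margin and analyze the NLPD algorithm of Liu, Dai, and Luo. With high probability, its preprocessing stops at $n_0+(2\sqrt2+o(1))\sqrt{n_0}$ links whenever $K/n_0\to\infty$, and no rule of the above kind does better. For superlinear polynomial $K$, the complete algorithm supports at most that many links, while the optimum is $n_0+\Omega(\sqrt{n_0\ln n_0})$. For suitable exponential $K$, it supports an arbitrarily small fraction of the optimum.

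**Index Terms**

Admission control, average-case analysis, link removal, multiuser diversity, power control.

## I. Introduction

When the links of an interference network cannot all meet their signal to interference plus noise ratio (SINR) targets, some of them must be switched off. Keeping as many as possible is NP-hard [2], and a common remedy is deflation: score the links, remove the worst, and repeat. The new linear programming deflation (NLPD) algorithm of Liu, Dai, and Luo [1] is a method of this kind, and it is close to optimal in their simulations.

In a fading network, additional candidates are a resource, since a larger pool contains larger sets of links that happen to interfere weakly. Deflation examines every candidate, so one might expect it to collect this multiuser diversity gain. We show that under i.i.d. Rayleigh interference its gain saturates, and we compute the level. The reason is that a link survives the early rounds by interfering weakly with links that are later removed, and its advantage disappears with them.

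### A. Related Work

Removal based on row and column sums of the gain matrix goes back to the stepwise removal algorithm of Zander [3]. Later methods guide the removal by power iterations [4], linear programs (LPs) [1], [2], or nonconvex programs [5]. The opposite strategy, gradual admission, was proposed in [6]. A footnote in [1] suggests, without analysis, that removal suits weak interference and admission suits strong interference. The reference [7] constructs worst-case instances for older removal heuristics, and [8] studies throughput scaling under Rayleigh fading. We know of no earlier average-case analysis of LP deflation.

The closest mathematical work concerns random graphs and matrices. Feige and Ron [9] and Gheissari, Jagannath, and Xu [10] use removal by degree to find a planted clique. The degree estimates in [10] are union bounds over subsets, and their errors grow with $\ln K$. Saturation requires estimates that do not depend on $K$. Gamarnik and Li [11] show that incremental greedy selection in a Gaussian matrix has a gain proportional to $\sqrt{\ln K}$, in contrast with what we find for removal.

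We borrow two ideas. Conditioning a deletion process on the current degrees is standard in the study of cores of random graphs [12]. Trapping a selection process between "diffuse, then cut" and "cut, then diffuse" is the barrier method used by De Masi, Ferrari, Presutti, and Soprano-Loto [13]. Our Lemma 2 is also related to the exponential limit law for the entries of a uniform doubly stochastic matrix [14], but we need unequal margins and a mean accurate to $o(m^{-1/2})$ in dimension $m$.

### B. Our Contribution

All results concern the symmetric Rayleigh model of Section II.

- We find the limiting interference profile of the links that survive the preprocessing rule of [1]. We also show that this rule asymptotically minimizes the total interference among all rules based on interference totals (Theorem 1).
- We bound the number of links left by any such rule, uniformly in $K$ (Theorem 2).
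- We separate the complete NLPD algorithm, with its LP and readmission phases, from the optimum when $K$ is polynomial or exponential in the nominal capacity (Theorem 3).

### C. Notations

Vectors and matrices are in boldface, $\mathbf e$ is the all-one vector, and $\mathcal K=\{1,\dots,K\}$. The principal submatrix of $\mathbf A$ on $\mathcal S$ is $\mathbf A_{\mathcal{SS}}$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The symbol $o_P(1)$ denotes a term tending to zero in probability, and "w.h.p." means with probability tending to one. The constant $C$ may change from line to line and is absolute unless stated otherwise. Finally, $m_*$ is a sufficiently large absolute constant.

## II. Problem Formulation

Consider $K$ links with a common direct gain $g$, noise power $\eta$, SINR target $\gamma$, and power budget $p^{\max}$. The gain from transmitter $j$ to receiver $k\ne j$ is $\bar g\,\xi_{kj}$, where the $\xi_{kj}$ are independent exponential variables of mean one. Put $\xi_{kk}=0$ and $\boldsymbol\Xi=(\xi_{kj})$. The normalized channel of [1] is then

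$$\mathbf A=\mathbf I-\frac{\boldsymbol\Xi}{N},\qquad \mathbf c=c\,\mathbf e,\qquad N=\frac{g}{\gamma\bar g},\qquad c=\frac{\gamma\eta}{g\,p^{\max}}. \tag{1}$$

We assume $0<c<1$ and call $n_0=(1-c)N$ the *nominal capacity*. Whenever $N\to\infty$, the power margin $1/c$ is held fixed.

A set $\mathcal S$ is *admissible* if $\mathbf A_{\mathcal{SS}}\mathbf q\ge c\,\mathbf e$ for some $\mathbf 0\le\mathbf q\le\mathbf e$. Let $\mathrm{OPT}$ be the largest size of an admissible set. The *margins* of $\mathcal S$ are the interference totals

$$r_k=\sum_{j\in\mathcal S}\xi_{kj},\qquad t_k=\sum_{j\in\mathcal S}\xi_{jk},\qquad k\in\mathcal S, \tag{2}$$

and $\bar r=\bar r(\mathcal S)$ is the average of the $r_k$, which is also the average of the $t_k$. If every $r_k\le n_0$, then $\mathbf q=\mathbf e$ shows that $\mathcal S$ is admissible. In the other direction, [1, (30)] shows that every admissible set passes the test

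$$\sum_{k\in\mathcal S}(\mu_k)_+\ \ge\ c\sum_{k\in\mathcal S}\big(1+(\mu_k)_-\big),\qquad \mu_k=1-\frac{t_k}{N}. \tag{3}$$

For the channel (1), the NLPD algorithm has three phases.

**Preprocessing.** While the current set fails (3), remove a link by the *sum rule*

$$v=\arg\max_k\,(r_k+t_k). \tag{4}$$

**LP deflation.** On the current set, solve

$$\min_{\mathbf q}\ \mathbf e^T(\mathbf c-\mathbf{Aq})+\alpha p^{\max}\mathbf e^T\mathbf q\quad\text{s.t.}\quad \mathbf{Aq}\le\mathbf c,\ \ \mathbf 0\le\mathbf q\le\mathbf e. \tag{5}$$

If $\mathbf q^e=\mathbf c-\mathbf{Aq}\ne\mathbf 0$, remove the link $k$ maximizing $\sum_j(\xi_{jk}q^e_k+\xi_{kj}q^e_j)$ and repeat. With $\alpha>0$ chosen as in [1, (23)], this phase stops as soon as the current set is admissible.

**Postprocessing.** Readmit removed links one at a time, as long as the set stays admissible.

## III. Analysis of the Removal Process

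A removal rule generates sets $\mathcal K=\mathcal S_K\supset\mathcal S_{K-1}\supset\cdots\supset\mathcal S_1$ with $|\mathcal S_m|=m$. Let $\mathcal F_m$ be the information consisting of an independent random seed, the sets $\mathcal S_K,\dots,\mathcal S_m$ with their margins, and all gains to and from links outside $\mathcal S_m$. We call the rule *aggregate* if $\mathcal F_m$ determines the link removed from $\mathcal S_m$.

The sum rule (4) and the rule of [3] are aggregate. An aggregate rule may use unlimited memory and computation.

### A. The Conditional Law of the Remaining Channel

*Lemma 1:* Under any aggregate rule, given $\mathcal F_m$, the matrix $\boldsymbol\Xi_{\mathcal S_m\mathcal S_m}$ is uniform on the polytope of nonnegative matrices with zero diagonal and the observed margins.

Indeed, fix the seed and a possible removal order leading to a set $\mathcal S$. Whether the rule follows this order depends only on the margins of $\mathcal S$ and on the gains of the other links, because these determine all earlier margins. The latter gains are independent of $\boldsymbol\Xi_{\mathcal{SS}}$, whose density $\exp(-\sum_k r_k)$ is constant on the polytope.

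Call a set of $m$ links *regular* if all its margins lie within $m^{2/3}$ of $m$. The next lemma is proved in Appendix A.

*Lemma 2:* Suppose that $m\ge m_*$ and $\mathcal S_m$ is regular. Given $\mathcal F_m$, the off-diagonal entries of $\boldsymbol\Xi_{\mathcal S_m\mathcal S_m}$ have the following properties.

(a) Each has density at most $C$, and $\mathbb P(\xi_{iv}>s)\le Ce^{-s/C}$.

(b) Each has variance $1+O(m^{-1/3})$, and distinct entries have covariance $O(m^{-1/3})$.

(c) $\mathbb E\,\xi_{iv}=(r_i+t_v-\bar r)/m+O(m^{-2/3})$.

For $k\in\mathcal S_m$, define

$$x_k=r_k+t_k-\bar r-(m-1),\qquad z_k=r_k-t_k. \tag{6}$$

The average of the $x_k$ is $\bar x=\bar r-(m-1)$. Let primes denote values after a link $v$ is removed. Then

$$\bar r'=\bar r-\frac{r_v+t_v-\bar r}{m-1},\qquad x_k'-x_k=-\xi_{kv}-\xi_{vk}+(\bar r-\bar r')+1, \tag{7}$$

and $z_k'-z_k=\xi_{vk}-\xi_{kv}$. Let $X$ be any of the variables $x_i$ or $z_i-z_j$ with $i,j\ne v$. If $\mathcal S_m$ is regular, Lemma 2(c) gives

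$$\mathbb E[X'-X\mid\mathcal F_m]=-\frac Xm+O(m^{-2/3}). \tag{8}$$

The leading term does not depend on which link is removed. No aggregate rule can therefore stop the decay of the advantages accumulated so far.

Let $G_m$ be the event that $\mathcal S_\ell$ is regular for every $m\le\ell\le K$. Appendix B deduces the following bounds from (8).

*Proposition 1:* For every aggregate rule and all $K\ge m\ge m_*$,

$$\mathbb P(G_m)\ge1-Cm^{-2},\qquad \mathbb E\Big[\mathbf 1_{G_m}\,\frac1m\sum_{k\in\mathcal S_m}\Big(\frac{x_k}{\sqrt m}\Big)^{24}\Big]\le C. \tag{9}$$

### B. The Limiting Interference Profile

Put $y_k=x_k/\sqrt{2m}$, and define the distribution function

$$F_*(y)=\begin{cases}|y|\,e^{(1-y^2)/2},& y\le-1,\\ 1,& y>-1.\end{cases} \tag{10}$$

Its mean is $-1-\int_{-\infty}^{-1}F_*(y)\,dy=-2$.

*Theorem 1:* Let $m\to\infty$, with $K=K(m)\ge m$ arbitrary.

(i) Every aggregate rule satisfies
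$$\bar r(\mathcal S_m)\ge m-(2\sqrt2+o_P(1))\sqrt m.$$

(ii) If $K/m\to\infty$, then under the sum rule the empirical distribution of $\{y_k\}_{k\in\mathcal S_m}$ converges weakly, in probability, to $F_*$, and
$$\bar r(\mathcal S_m)=m-(2\sqrt2+o_P(1))\sqrt m.$$

The proof is in Appendix C. Informally, (8) makes each $y_k$ an Ornstein–Uhlenbeck process in the time variable $\ln(K/m)$, and on this clock the population decays at rate one. The eigenfunction with decay rate one is $y^2-1$. Its left root $-1$ becomes the removal threshold, and the survivors have density proportional to $(y^2-1)e^{-y^2/2}$, which is (10).

### C. The Number of Surviving Links

Let $M$ be the largest $m$ for which $\mathcal S_m$ passes (3). No larger $\mathcal S_m$ is admissible. Under the sum rule, $M$ is the number of links left by preprocessing.

*Theorem 2:*

(i) For all $K$, $N$, and $c$, every aggregate rule has $\mathbb EM\le2n_0+C$. In particular, NLPD holds at most $2n_0+C$ links on average before postprocessing. If preprocessing is skipped, it holds at most $2N+C$ on average. In contrast, for fixed $N$ and $c$, $\mathrm{OPT}\to\infty$ in probability as $K\to\infty$.

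(ii) Let $N\to\infty$ with $K=K(N)$ arbitrary. Every aggregate rule has
$$M\le n_0+(2\sqrt2+o_P(1))\sqrt{n_0},$$
with equality for the sum rule when $K/N\to\infty$.

*Proof:* (i) A regular set of size at least $\max\{2n_0,m_*\}$ has all $t_k>n_0$. Hence all $\mu_k<c$, and the set fails (3). By Proposition 1, $\mathbb P(M\ge m)\le Cm^{-2}$ for $m\ge\max\{2n_0,m_*\}$. Summing over $m$ bounds $\mathbb EM$.

A regular set of size at least $\max\{2N,m_*\}$ has all $\mu_k<0$. The coefficient of $q_k$ in the objective of (5) is then $\alpha p^{\max}-\mu_k>0$, so $\mathbf q=\mathbf 0$ and $\mathbf q^e=c\,\mathbf e$. On such sets LP deflation coincides with the sum rule, and the same argument applies.

To bound the optimum, fix $R\ge1$. Scan the links and admit one if all its gains to and from the admitted links are at most $1/R$. Stop at $\lfloor Rn_0\rfloor$ links, so that all $r_k\le n_0$. Each trial succeeds with conditional probability at least $(2R)^{-2Rn_0}$. Markov's inequality for the number of trials gives

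$$\mathbb P\big(\mathrm{OPT}<\lfloor Rn_0\rfloor\big)\le Rn_0\,(2R)^{2Rn_0}/K, \tag{11}$$

which tends to zero as $K\to\infty$.

(ii) The claim is trivial if $K\le n_0$. Otherwise, work on $G_{\lfloor n_0/2\rfloor}$ and consider sizes $\ell\ge n_0/2$. If $\ell-\ell^{2/3}>n_0$, then (3) fails and $\bar r>n_0$. If not, all $\mu_k>0$ for large $N$, and (3) reads $\bar r\le n_0$. In both cases (3) is equivalent to $\bar r\le n_0$.

By (7), each removal decreases $\bar r$ by $1+o(1)$. The claims follow by applying Theorem 1 at $m=\lfloor n_0+(2\sqrt2\pm\zeta)\sqrt{n_0}\rfloor$ for arbitrary fixed $\zeta>0$. If this $m$ exceeds $K$, the upper bound holds trivially. ∎

## IV. Comparison With the Optimum

The LP and postprocessing phases read individual gains, so they are not aggregate rules. We now show that they do not recover the lost diversity gain in two ranges of $K$. Let $\mathrm{ALG}$ be the number of links supported by the complete NLPD algorithm.

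*Theorem 3:* Let $N\to\infty$ with $c$ fixed.

(i) If $K=\lceil N^b\rceil$ with fixed $b>1$, then
$$\mathrm{ALG}\le n_0+(2\sqrt2+o_P(1))\sqrt{n_0},$$
while $\mathrm{OPT}\ge n_0+\kappa_b\sqrt{n_0\ln n_0}$ w.h.p. for some $\kappa_b>0$.

(ii) If $K=\lceil e^{\theta N}\rceil$ with fixed $\theta>0$, then $\mathrm{ALG}=(1+o_P(1))n_0$. If also $R\ge1$ and $\theta>2R\ln(2R)$, then $\mathrm{OPT}\ge\lfloor Rn_0\rfloor$ w.h.p., so
$$\mathrm{ALG}/\mathrm{OPT}\le1/R+o_P(1).$$

The proof is in Appendix D. Its upper bounds hold for every admissible superset of the links left by LP deflation, so even an optimal readmission step would not help. Both lower bounds on $\mathrm{OPT}$ are achieved by admission procedures that scan the links once. Theorem 3 thus gives, in this model, a rigorous form of the suggestion in [1] that admission is preferable when few of the candidates can be served.

## V. Conclusions

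With common direct gains and i.i.d. Rayleigh cross gains, the preprocessing rule of [1] is asymptotically the best aggregate rule for passing the test (3). Even so, it gains only about $2\sqrt{2n_0}$ links from an arbitrarily large pool. For the polynomial and exponential pools of Theorem 3, the complete NLPD algorithm also misses a gain that gradual admission obtains.

These results are asymptotic or involve unoptimized constants. They do not cover the path-loss networks simulated in [1], where the gains are correlated through the positions of the links.

## Appendix A
## Proof of Lemma 2

We use two standard facts. Marginals, convolutions, and tail functions of log-concave densities are log-concave [15]. A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$ [16]. Put $\epsilon=m^{-1/3}$.

*Lemma 3:* Let $s_1,\dots,s_n\ge0$, with $n\le m$ and $L=\sum_us_u\in[m,3m]$. Let $f$ be the density of $X=\sum_us_uU_u$, where the $U_u$ are independent and uniform on $[-1,1]$. For $m\ge m_*$, the function $\ln f$ is $C\epsilon$-Lipschitz on $[-a,a]$, where $a=10m^{2/3}$.

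*Proof:* The density $f$ is even and log-concave. The slope of $\ln f$ on $[-a,a]$ is therefore at most $a^{-1}\ln(f(0)/f(2a))$ in absolute value. Integrating $f(x+2a)\le f(x)f(2a)/f(0)$ over $x\ge0$ gives $f(2a)/f(0)\ge\mathbb P(X\ge2a)$.

Let $\mathbb Q$ give each $U_u$ the density $(1+\beta u)/2$, where $\beta=12a/L=O(\epsilon)$. Then $\mathbb E_{\mathbb Q}X=4a$ and $X\le L$, so $\mathbb Q(X\ge2a)\ge2a/L$. By the Cauchy–Schwarz inequality,
$$\mathbb P(X\ge2a)\ge(2a/L)^2(1+\beta^2/3)^{-n}\ge\exp(-Cm^{1/3}).$$
The slope is thus at most $Cm^{1/3}/a=O(\epsilon)$. ∎

From now on, probabilities refer to the uniform law of Lemma 1.

Fix distinct $i,j,v$. Condition on $\xi_{ij}$, $\xi_{ji}$, and all entries outside rows $i,j$. This fixes $s_u=\xi_{iu}+\xi_{ju}$ for $u\ne i,j$. The differences $\xi_{iu}-\xi_{ju}$ are distributed as the variables $s_uU_u$ conditioned to have sum $\Delta=r_i-r_j-\xi_{ij}+\xi_{ji}$. Hence $\xi_{jv}$ has conditional density proportional to

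$$w\mapsto f(\Delta-s_v+2w),\qquad0\le w\le s_v, \tag{12}$$

where $f$ is the density of $\sum_{u\ne i,j,v}s_uU_u$. Its total weight is $L=r_i+r_j-\xi_{ij}-\xi_{ji}-s_v$.

**Tails.** Suppose that $\xi_{ij}+\xi_{ji}\le10$ and $s_v>160$. If $s_v\le5m^{2/3}$, Lemma 3 shows that (12) varies by a factor of at most two on $[0,160]$. If $s_v>5m^{2/3}$, the argument of $f$ is negative on that interval, so (12) is nondecreasing there. In both cases $\xi_{jv}\le10$ has conditional probability at most $1/8$. Therefore
$$\mathbb P\big(\xi_{iv}>160,\ \ \xi_{ij}+\xi_{ji}+\xi_{jv}\le10\big)\le1/8.$$
Since $r_i+t_i+t_v\le4m$, the second condition always holds for at least half of the indices $j\ne i,v$. Summing over $j$ gives $\mathbb P(\xi_{iv}>160)\le1/4$. Log-concavity of the tail yields $\mathbb P(\xi_{iv}>160s)\le4^{-s}$ for $s\ge1$.

Each moment of an entry is consequently bounded. In the expectations below, we may discard the event that a sum of boundedly many specified entries exceeds $m^{1/3}$, since its contribution is $O(\exp(-m^{1/3}/C))$.

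**Second moments.** When $\xi_{ij}+\xi_{ji}+s_v\le m^{1/3}$, Lemma 3 shows that the normalized density (12) is $(1+O(\epsilon s_v))/s_v$. Let $Z$ be the constant one or an entry outside rows $i,j$. Comparison with the uniform density gives

$$\mathbb E[Z\xi_{iv}]=\mathbb E[Z\xi_{jv}]+O(\epsilon),\qquad \mathbb E\,\xi_{iv}^2=2\,\mathbb E[\xi_{iv}\xi_{jv}]+O(\epsilon). \tag{13}$$

Average the first relation over the permitted $j$. Column $v$ sums to $m(1+O(\epsilon))$ and at most two of its off-diagonal entries are omitted, so $\mathbb E[Z\xi_{iv}]=\mathbb EZ+O(\epsilon)$.

Thus every off-diagonal entry has mean $1+O(\epsilon)$, and entries in different rows have covariance $O(\epsilon)$. Transposition covers entries in the same row. The second relation in (13) now gives variance $1+O(\epsilon)$. This proves (b), and the density bound in (a) follows from log-concavity.

**Means.** Take distinct $i,j,u,v$. Condition on $\xi_{ij},\xi_{ji},\xi_{uv},\xi_{vu}$ and on every entry that lies neither in rows $i,j$ nor in columns $u,v$. For each other index $w$, this fixes $\xi_{iw}+\xi_{jw}$ and $\xi_{wu}+\xi_{wv}$. It also fixes the sum $T$ of the block $\{i,j\}\times\{u,v\}$. Define
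$$\begin{aligned}\rho&=\xi_{iu}+\xi_{iv}-\xi_{ju}-\xi_{jv},\\ \tilde\rho&=\xi_{iv}+\xi_{jv}-\xi_{iu}-\xi_{ju},\\ \chi&=\xi_{iv}-\xi_{jv}-\xi_{iu}+\xi_{ju}.\end{aligned}$$

The two remaining constraints prescribe $r_i-r_j$ and $t_v-t_u$. Outside the block they involve disjoint sets of entries. The block therefore has density proportional to $f(\Delta-\rho)\tilde f(\tilde\Delta-\tilde\rho)$ on the simplex of total $T$. Here $\tilde\Delta=t_v-t_u-\xi_{uv}+\xi_{vu}$, and off the discarded event Lemma 3 applies to both $f$ and $\tilde f$.

Swapping the rows of the block changes the signs of $\rho$ and $\chi$ only. Swapping its columns changes the signs of $\tilde\rho$ and $\chi$ only. The conditional mean of $\chi$ on an orbit of these swaps is therefore
$$\chi\cdot\frac{f(\Delta-\rho)-f(\Delta+\rho)}{f(\Delta-\rho)+f(\Delta+\rho)}\cdot\frac{\tilde f(\tilde\Delta-\tilde\rho)-\tilde f(\tilde\Delta+\tilde\rho)}{\tilde f(\tilde\Delta-\tilde\rho)+\tilde f(\tilde\Delta+\tilde\rho)}=O(\epsilon^2T^3).$$
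Hence $\mathbb E\chi=O(m^{-2/3})$. Summing over $u\ne i,j,v$ gives
$$(m-2)\,\mathbb E(\xi_{iv}-\xi_{jv})=r_i-r_j+O(m^{1/3}).$$
Averaging over $j\ne v$ proves (c). ∎

## Appendix B
## Proof of Proposition 1

Let $\mathcal S_m$ be regular and let $X$ be as in (8). By (7) and Lemma 2(a), the increment $X'-X$ has bounded conditional moments. The binomial expansion and Young's inequality give
$$\begin{aligned}\mathbb E[X'^{24}\mid\mathcal F_m]&\le\Big(1-\frac{24}m\Big)X^{24}+Cm^{-2/3}|X|^{23}+C(X^{22}+1)\\&\le\Big(1-\frac{23}m\Big)X^{24}+Cm^{11}.\end{aligned}$$

Define
$$\Phi_m=\sum_{i\ne j\in\mathcal S_m}\big(x_i^{24}+(z_i-z_j)^{24}\big),\qquad\phi_m=\mathbb E[\Phi_m\mathbf 1_{G_{m+1}}],$$
where $G_{K+1}$ is the sure event. The terms involving the removed link are nonnegative, so
$$\phi_{m-1}\le(1-23/m)\phi_m+Cm^{13}.$$
The initial margins are sums of $K-1$ independent exponentials, whose centered 24th moments are $O(K^{12})$. Hence $\phi_K\le CK^{14}$. Since $(m-1)^{14}\ge m^{14}-14m^{13}$, downward induction gives $\phi_m\le C'm^{14}$ for an absolute constant $C'$. This proves the second bound in (9).

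By (6), $r_k-(m-1)$ and $t_k-(m-1)$ equal $(x_k+\bar x\pm z_k)/2$. The $z_k$ sum to zero, so Jensen's inequality gives
$$\sum_k\big((r_k-m+1)^{24}+(t_k-m+1)^{24}\big)\le C\Phi_m/m.$$
Markov's inequality yields $\mathbb P(G_{m+1}\setminus G_m)\le Cm^{13}/m^{16}$. Summing over all sizes from $m$ to $K$ proves the first bound. ∎

## Appendix C
## Proof of Theorem 1

We may assume $K/m\to\infty$ in part (i) as well. Otherwise, add independent dummy links and let the rule remove them first.

By Proposition 1, every subsequence has a further subsequence along which the empirical distribution of the $y_k$ converges in law to a random distribution function $F$. The moment bound (9) makes the means converge too. Since $\bar r=m-1+\sqrt{2m}\,\bar y$, it suffices to prove that $F\le F_*$ almost surely, with equality for the sum rule.

Fix $\delta>0$ and an integer $J$, and put $T=J\delta$. Let $a_j=e^{-j\delta}$ and $m_j=\lfloor me^Ta_j\rfloor$. For $0\le j\le J$, let $\nu_j$ place mass $1/m_0$ at each point $y_k$ of $\mathcal S_{m_j}$. Along a further subsequence these measures converge jointly in law. Denote the limiting distribution functions by $F_j$. Then $F_j$ has total mass $a_j$, and $e^TF_J$ has the law of $F$.

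**Step 1: A martingale estimate.** Let $h\ge0$ be smooth, nonincreasing, and locally constant outside a bounded interval. With $Z$ standard normal, put
$$\psi(s,y)=\mathbb E\,h\big(e^{-s/2}y+\sqrt{1-e^{-s}}\,Z\big).$$
Then $\psi_s=(\psi_{yy}-y\psi_y)/2$, the $y$-derivatives of $\psi$ are bounded, and $\psi_{ss}=O(1+y^2)$.

Let $s_\ell=\ln(\ell/m_{j+1})$. For $m_{j+1}<\ell\le m_j$ and $k\in\mathcal S_{\ell-1}$, put
$$D_{k,\ell}=\psi(s_{\ell-1},y_k')-\psi(s_\ell,y_k).$$
On $G_\ell$ we have $|y_k|\le C\ell^{1/6}$. By (7) and (8),
$$y_k'-y_k=-\frac{\omega_k}{\sqrt{2(\ell-1)}}-\frac{y_k}{2\ell}+O(\ell^{-7/6}),$$
where $\omega_k$ is $\xi_{kv}+\xi_{vk}$ minus its conditional mean. By Lemma 2, the $\omega_k$ have bounded moments, variances $2+O(\ell^{-1/3})$, and covariances $O(\ell^{-1/3})$.

Taylor's formula and the equation for $\psi$ give $\mathbb E[D_{k,\ell}\mid\mathcal F_\ell]=O(\ell^{-7/6})$. Moreover, $D_{k,\ell}$ equals $-\psi_y(s_{\ell-1},y_k)\,\omega_k/\sqrt{2(\ell-1)}$ up to an error of conditional $L^2$ norm $O(\ell^{-5/6})$. For any $\mathcal F_\ell$-measurable set $\mathcal I_\ell\subseteq\mathcal S_{\ell-1}$, the sum $\sum_{k\in\mathcal I_\ell}D_{k,\ell}$ therefore has conditional mean $O(\ell^{-1/6})$ and conditional variance $O(\ell^{2/3})$. Orthogonality of martingale increments yields, for fixed $T$,

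$$\Big\|\sum_{m_{j+1}<\ell\le m_j}\mathbf 1_{G_\ell}\sum_{k\in\mathcal I_\ell}D_{k,\ell}\Big\|_{L^2}=O(m^{5/6})=o(m). \tag{14}$$

**Step 2: Two barriers.** For a bounded function $H$, define
$$(QH)(y)=\mathbb E\,H\big(e^{\delta/2}y+\sqrt{e^\delta-1}\,Z\big).$$
The operator $Q$ is linear and monotone, and it preserves constants. If $H$ is the distribution function of a finite measure, then $\int\psi(\delta,\cdot)\,dH=\int h\,d(QH)$.

Take $\mathcal I_\ell=\mathcal S_{\ell-1}$ in (14). A removal discards a nonnegative term of $\sum_k\psi(s_\ell,y_k)$, so in the limit $\int h\,dF_{j+1}\le\int h\,d(QF_j)$. Letting $h$ approach indicators of half-lines through a countable family gives, almost surely,

$$F_{j+1}\le\min\{QF_j,\ a_{j+1}\}. \tag{15}$$

For the sum rule, let $\mathcal I_\ell$ instead consist of the $m_{j+1}$ links of $\mathcal S_\ell$ with the smallest $y_k$. This set excludes the removed link, which has the largest $y_k$. Since $\psi(s,\cdot)$ is nonincreasing, $\mathcal I_\ell$ maximizes $\sum_{k\in\mathcal I}\psi(s_\ell,y_k)$ among sets of its size. In one step this maximum increases by at least $\sum_{k\in\mathcal I_\ell}D_{k,\ell}$.

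At $\ell=m_j$, the limiting distribution function of $\mathcal I_\ell$ is $\min\{F_j,a_{j+1}\}$. At $\ell=m_{j+1}$, it is $F_{j+1}$. Thus (14) gives

$$F_{j+1}\ge Q\min\{F_j,\ a_{j+1}\}. \tag{16}$$

**Step 3: Explicit solutions.** Let $dX_t=\frac12X_t\,dt+dB_t$ with $X_0=y$, where $B$ is a Brownian motion. Then $(QH)(y)=\mathbb EH(X_\delta)$. The function $F_*$ is $C^1$ and piecewise $C^2$ with bounded derivatives, and
$$F_*+\tfrac12\big(F_*''+yF_*'\big)=\mathbf 1\{y>-1\},\qquad y\ne-1.$$
By Itô's formula, $e^tF_*(X_t)$ is a submartingale, so $F_*\le e^\delta QF_*$. It is a martingale up to $\tau=\inf\{t:X_t\ge-1\}$, so
$$F_*(y)\ge\mathbb P(\tau\le\delta)+\mathbb E\big[e^\delta F_*(X_\delta);\,\tau>\delta\big]\ge\big(Q\min\{e^\delta F_*,1\}\big)(y).$$
The operator $Q$ turns a shift by $R$ into a shift by $Re^{-\delta/2}$. Consequently, for every real $R$, the sequence

$$y\mapsto a_jF_*(y+Re^{-j\delta/2}) \tag{17}$$

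satisfies both (15) and (16).

**Step 4: Comparison.** Suppose that $(H_j)$ satisfies (15), that $(\tilde H_j)$ satisfies (16), and that $\tilde H_0\le1$ and $H_0\le\tilde H_0+\zeta$ with $\zeta\ge0$. We claim that

$$H_j\le\min\{\tilde H_j,a_{j+1}\}+\zeta+\delta. \tag{18}$$

This holds for $j=0$ because $1-a_1\le\delta$. If it holds for $j$, then (15) and (16) give $H_{j+1}\le\min\{\tilde H_{j+1}+\zeta+\delta,\ a_{j+1}\}$. Since $a_{j+1}\le a_{j+2}+\delta$, it holds for $j+1$.

For $R\ge2$, let $\zeta$ be $F_*(-R/2)$ plus the mass that $F_0$ gives to $\{|y|\ge R/2\}$. Then
$$F_*(y-R)-\zeta\le F_0(y)\le F_*(y+R)+\zeta\quad\text{for all }y,$$
and $\mathbb E\zeta\le CR^{-24}$ by (9). Comparing $(F_j)$ with (17) gives
$$e^TF_J(y)\le F_*(y+Re^{-T/2})+e^T(\zeta+\delta).$$
For the sum rule we may exchange the roles, which gives
$$e^TF_J(y)\ge F_*(y-Re^{-T/2})-e^T(\zeta+\delta).$$

Choose $R=e^{T/4}$ and $\delta\le e^{-2T}$, and let $T\to\infty$. The shift tends to zero, and the additive error has mean $O(e^{-T})$. The law of $e^TF_J$ is that of $F$ for every $T$. Hence $F\le F_*$ almost surely, with equality for the sum rule. ∎

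## Appendix D
## Proof of Theorem 3

Constants may now depend on $c$, $b$, and $\theta$. Write $\xi(\mathcal I,\mathcal J)=\sum_{k\in\mathcal I,\,j\in\mathcal J}\xi_{kj}$. Let $\mathcal S$ and $\mathcal S'$ be the sets left by preprocessing and by LP deflation. Let $\mathcal S''=\mathcal S'\cup\mathcal U$ be any admissible superset of $\mathcal S'$, with $\mathcal U$ disjoint from $\mathcal S'$.

In both cases $K/N\to\infty$. By Theorem 2(ii) and its proof, $\mathcal S$ is regular w.h.p., and

$$M=|\mathcal S|=n_0+(2\sqrt2+o_P(1))\sqrt{n_0},\qquad\bar r(\mathcal S)=n_0+O(1). \tag{19}$$

**Step 1: LP deflation removes few links.** Put $d=\lceil N^{0.95}\rceil$. Call a row of $\boldsymbol\Xi_{\mathcal{SS}}$ *thin* if at least $d/2$ of its off-diagonal entries are at most $N^{-1/4}$.

Consider the aggregate rule that follows preprocessing and then removes links uniformly at random. Let $E$ be the event that $n_0/2\le M\le2n_0$ and that some link $k$ survives the first six random removals with $\xi_{kv}\le N^{-1/4}$ for each of the six removed links $v$. Six applications of the density bound in Lemma 2(a), together with Proposition 1, give
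$$\mathbb P(E)\le2n_0\,(CN^{-1/4})^6+CN^{-2}=O(N^{-1/2}).$$
If $M$ is in the stated range and a thin row exists, then $E$ has conditional probability at least $(d/(CN))^6\ge N^{-0.3}/C$. Hence w.h.p. no row is thin.

Deleting any $d$ links from $\mathcal S$ then lowers each remaining row sum by at least $N^{0.7}/2$. These sums were at most $n_0+O(N^{2/3})$, so the resulting set is admissible. Therefore $|\mathcal S\setminus\mathcal S'|\le d$ w.h.p.

**Step 2: Little further interference can be tolerated.** Let $\mathbf q$ support $\mathcal S''$, so that $c\le q_j\le1$. Sum the SINR constraints of the links in $\mathcal S'$. The column sums of $\boldsymbol\Xi_{\mathcal S'\mathcal S'}$ are below $N$, so we obtain
$$|\mathcal S'|-\frac{\xi(\mathcal S',\mathcal S')}N-\frac{c\,\xi(\mathcal S',\mathcal U)}N\ge c\,|\mathcal S'|.$$
Regularity and (19) give $\xi(\mathcal S',\mathcal S')\ge n_0M-O(Nd)$. Thus

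$$\xi(\mathcal S',\mathcal U)=O(Nd). \tag{20}$$

**Step 3: Proof of (ii).** Fix a small $\zeta>0$ and put $\ell=\lceil\zeta N\rceil$. For disjoint sets $\mathcal I,\mathcal J$ of size $\ell$,
$$\mathbb P\big(\xi(\mathcal I,\mathcal J)\le\beta\ell^2\big)\le(e\beta)^{\ell^2}.$$
There are at most $K^{2\ell}=e^{O(N^2)}$ such pairs. For a small constant $\beta=\beta(\zeta,\theta)>0$, w.h.p. every pair has $\xi(\mathcal I,\mathcal J)>\beta\ell^2$. By (20), $|\mathcal U|<\ell$.

With Step 1, this gives $\mathrm{ALG}=(1+o_P(1))n_0$. The bound on $\mathrm{OPT}$ follows from (11).

**Step 4: The upper bound in (i).** Bernstein's inequality and a union bound over $K^{O(N)}$ pairs show that w.h.p. all $\mathcal I,\mathcal J$ of size at most $N$ satisfy

$$\big|\xi(\mathcal I,\mathcal J)-|\mathcal I||\mathcal J|\big|\le C\sqrt{|\mathcal I||\mathcal J|N\ln N}+CN\ln N. \tag{21}$$

Applying this to $\mathcal S'$ and subsets of $\mathcal U$, and using (20), gives $|\mathcal U|=O(d)$. So $\mathcal S$ and $\mathcal S''$ differ in $O(d)$ links. By (21) and (19),

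$$\xi(\mathcal S'',\mathcal S'')-|\mathcal S''|^2=\xi(\mathcal S,\mathcal S)-M^2+O\big(N\sqrt{d\ln N}\big)=-(2\sqrt2+o_P(1))\,n_0^{3/2}. \tag{22}$$

Let $t_j$ now denote the column sums of $\mathcal S''$, and let $\mathcal J=\{j\in\mathcal S'':t_j>N\}$. Since $N-|\mathcal S''|\ge cN/2$, (21) gives
$$\sum_j(t_j-N)_+\le-\tfrac12cN|\mathcal J|+CN\sqrt{|\mathcal J|\ln N}+CN\ln N=O(N\ln N).$$
The set $\mathcal S''$ passes (3), so $\sum_j(1-t_j/N)_+\ge c|\mathcal S''|$. It follows that
$$\xi(\mathcal S'',\mathcal S'')\le n_0|\mathcal S''|+O(N\ln N).$$
Combining this with (22) and $|\mathcal S''|=(1+o_P(1))n_0$ proves the bound on $\mathrm{ALG}$.

**Step 5: The lower bound in (i).** Put $s=6/(b-1)$, and fix $0<\kappa\le1$ with $4s(s+1)\kappa^2\le1$. Define
$$m=\Big\lceil n_0+\frac\kappa4\sqrt{n_0\ln n_0}\Big\rceil,\quad\beta=\kappa\sqrt{\frac{\ln m}m},\quad m'=\Big\lceil\Big(1-\frac{\kappa^2}{64}\Big)m\Big\rceil,\quad\Lambda=m^{(b-1)/2}.$$
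We first describe a law under which $m$ links, numbered in order of admission, are admissible w.h.p. We then realize this law by rejection sampling.

When link $j$ arrives, draw $(\xi_{jk})_{k<j}$ as independent exponentials of mean $1-\beta$, conditioned on their sum being at most its mean. The conditioning event has probability at least $1/2$. For $k<j$, set $\xi_{kj}=(1-\beta_{kj})E_{kj}$ with independent unit exponentials $E_{kj}$. Call $k\le m'$ *heavy* if
$$\sum_{k<j\le m'}(E_{kj}-1)>\beta m/4.$$
Take $\beta_{kj}=\beta+m^{-1/2}\ln m$ if $k$ is heavy and $j>m'$, and take $\beta_{kj}=\beta$ otherwise.

A sum of $\ell$ independent variables $E_{kj}-1$ exceeds $x$ with probability at most $\exp(-x^2/(2\ell+2x))$, and the same bound holds for the lower tail. Hence the following hold w.h.p.

- At most $m^{1-\kappa^2/50}$ links are heavy.
- Every $k$ has $\sum_{k<j\le m'}(E_{kj}-1)\le2\sqrt{m\ln m}$.
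- Every $k$ has $\big|\sum_{j>\max\{k,m'\}}(E_{kj}-1)\big|\le\beta m/4$.

A link that is not heavy then has
$$r_k\le(1-\beta)(m+\beta m/2)\le m-\beta m/2\le n_0.$$
For a heavy link, the larger $\beta_{kj}$ lowers $r_k$ by a further $\Omega(\sqrt m\ln m)$. This outweighs its excess of $O(\sqrt{m\ln m})$, so again $r_k\le n_0$. The $m$ links are therefore admissible.

To realize this law, scan the pool once, aborting if too many links are heavy. The gains between a fresh link and the admitted links are independent of everything examined so far. Let $\mathbb Q$ be the desired law of these gains, and let $L$ be its density relative to their true law. Admit the fresh link with probability $\min\{1,L/\Lambda\}$.

For one exponential of mean $1-a$ with $0\le a\le1/2$, the $s$th moment of the likelihood ratio under the desired law is
$$\frac{(1-a)^{-s}}{1+sa}\le e^{s(s+1)a^2}.$$
At each admission the values $a^2$ sum to at most $2\kappa^2\ln m+o(1)$. The conditioning of the row costs a factor of at most $2^{s+1}$. Hence $\mathbb E_{\mathbb Q}L^s\le m$ for large $m$, and
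$$\mathbb Q(L>\Lambda)\le m\Lambda^{-s}=m^{-2}.$$

The accepted gains are thus within total variation distance $m^{-2}$ of $\mathbb Q$, and each trial succeeds with probability at least $1/(2\Lambda)$. Over $m$ admissions, the total error is at most $1/m$, and the expected number of trials is at most $2m\Lambda=o(K)$. So w.h.p. the procedure finds $m$ admissible links. This proves (i) with $\kappa_b=\kappa/4$. ∎
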